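# A Short Proof for Cofair CoBüchi Progress Measures via Lifting Times

Claude

*Autonomous unpublished manuscript*

## Abstract

In a cofair coBüchi game, Player 0 must use certain edges fairly and visit a set $B$ only finitely often. Sağlam, Nazeri, Abate, Soudjani and Schmuck proved that, on finite graphs without dead ends, these games are solved by lifting ranks in $[0,|B|+|V^f|]\cup\{\top\}$, where $V^f$ is the set of sources of fair edges. Their proof combines a gadget reduction, positional determinacy and Jurdziński's progress-measure theorem. We prove the result from the definitions, with none of these tools. By counting, there is a level above which Player 1 can keep the play. Player 1 then wins by always moving to the successor that was first lifted past that level. The argument applies to every lifting order from the zero ranking and every range $[0,L]\cup\{\top\}$ with $L\ge |B\cup V^f|$.

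## 1 Introduction

**Motivation.** Sağlam et al. (2025) synthesize controllers for unknown stochastic systems by solving a finite game that is refined as data arrive. Their solver keeps one rank per vertex and raises ranks by a local rule called *lifting*. Their main result, Theorem 5, says that this rule is correct: in a finite cofair coBüchi game without dead ends, Player 0 wins exactly where the final rank differs from the overflow value $\top$.

**Challenges.** Turning finite ranks into a strategy for Player 0 is routine. The difficulty is the converse. All vertices that Player 1 should win have the same rank $\top$, so the final ranks do not say how to move among them. One must also rule out that a rank overflowed merely because the range was too short.

**Contribution.** We settle both points by examining one level of one lifting run. Counting selects the level, and the times at which vertices pass it give the missing strategy. The whole proof consists of Sec. 4 and three short arguments in App. B, and it invokes no earlier theorem about games.

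## 2 Overview

**Running Example.** Take four vertices $c,f,g,z$, of which Player 1 owns only $c$, and let $B=\{g\}$. The ordinary edges are $c\to c$, $c\to f$, $c\to z$, $g\to c$ and $z\to z$. The fair edges are $f\to c$ and $f\to g$. With ranks in $\{0,1,2,\top\}$, three rounds of lifting $g,f,c$ in this order bring these vertices to $\top$, while $z$ stays at $0$.

At $c$, Player 1 loses by looping forever and wins by moving to $f$. Both moves lead to rank $\top$. The run tells them apart, because $f$ reached $\top$ before $c$ did.

**Existing Approaches.** Sağlam et al. (2025) replace fair vertices by gadgets to obtain an ordinary coBüchi game. They take positional winning strategies there and translate them back, with a separate simulation of plays for each player. They then apply the theorem of Jurdziński (2000) and eliminate the gadget vertices from the resulting inequalities.

A second route starts from the fixpoint formula of Banerjee et al. (2023), identifies its iterates with ranks, and bounds the number of iterations. Both routes rely on a previously established solution of a game.

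**Contribution.** Our proof stays in the given graph and has three steps.

① Player 0 wins from finite ranks by cycling through the moves that do not increase the rank.

② Each vertex of $B\cup V^f$ lets Player 0 force a descent across at most one level, and other vertices allow none. Some level is therefore left over. We call it a *gap*.

③ Above a gap, Player 1 moves to the successor that passed it first. In a fair play, the recurring vertex that passed it first must belong to $B$.

There is no auxiliary game, no induction over subgames and no nested fixpoint. Determinacy and positionality for Player 1 come out as conclusions.

## 3 Games and Progress Measures

**Cofair Game Graphs.** Fix a finite directed graph $(V,E)$, a partition $V=V_0\uplus V_1$, a set $B\subseteq V$, and *fair edges* $E^f\subseteq E\cap(V_0\times V)$. Write $E(v)$ and $E^f(v)$ for the successors and fair successors of $v$, and put $V^f=\{v\mid E^f(v)\ne\emptyset\}$. As in Sağlam et al. (2025), every vertex has a successor.

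**Plays and Strategies.** A play $\xi$ is an infinite path, and $\mathsf{Inf}(\xi)$ is the set of vertices it visits infinitely often. It is *fair* if $E^f(v)\subseteq\mathsf{Inf}(\xi)$ for every $v\in\mathsf{Inf}(\xi)$. Player 0 wins $\xi$ if it is fair and $\mathsf{Inf}(\xi)\cap B=\emptyset$. Otherwise Player 1 wins.

Player $j$ chooses the successor at vertices of $V_j$, possibly depending on the history. The region $\mathsf{Win}_j$ consists of the vertices from which Player $j$ has a strategy that wins every resulting play. The two regions are disjoint, since two strategies can be played against each other.

Fairness is also commonly defined by the stronger requirement that each fair edge leaving $\mathsf{Inf}(\xi)$ be *traversed* infinitely often. Our proof covers both definitions: the strategy of Player 0 ensures the stronger one, and the analysis for Player 1 assumes only the weaker one.

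**Rankings.** Fix $L\in\mathbb N$. A *ranking* is a map $\rho:V\to[0,L]\cup\{\top\}$, where $[0,L]=\{0,\dots,L\}$, the value $\top$ is largest, and adding $1$ to the rank $L$ or $\top$ gives $\top$. Rankings are compared pointwise. The best successor rank for the owner of $v$ is

$$
b_\rho(v)=\begin{cases}\min_{w\in E(v)}\rho(w)&\text{if }v\in V_0,\\ \max_{w\in E(v)}\rho(w)&\text{if }v\in V_1.\end{cases}
$$

Define the ranking $\Gamma\rho$ by

$$
\Gamma\rho(v)=\begin{cases}
b_\rho(v)+1&\text{if }v\in B,\\
\min\{\,b_\rho(v)+1,\ \max_{w\in E^f(v)}\rho(w)\,\}&\text{if }v\in V^f\setminus B,\\
b_\rho(v)&\text{otherwise.}
\end{cases}\tag{1}
$$

The operator $\Gamma$ is monotone. Since $V^f\subseteq V_0$, it satisfies

$$
b_\rho(v)\le\Gamma\rho(v)\le b_\rho(v)+1.\tag{2}
$$

**Lifting.** A ranking is a *progress measure* (PM) if $\Gamma\rho\le\rho$. The ranking $\mathsf{Lift}(\rho,v)$ is obtained from $\rho$ by replacing $\rho(v)$ with $\Gamma\rho(v)$. These are the validity condition and the lifting function of Sağlam et al. (2025, Eqs. (3)–(5)).

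A *lifting run* $\rho_0,\rho_1,\dots$ starts at $\rho_0\equiv0$. Each step lifts an arbitrary vertex whose rank is changed by the lift, and the run stops when there is none.

**Theorem 1.** *Consider a cofair coBüchi game on a finite graph without dead ends, and let $L\ge|B\cup V^f|$. Every lifting run ends in the same ranking $\rho^*$, which is both the least PM and the least fixpoint of $\Gamma$. Moreover,*

$$
\mathsf{Win}_0=\{v\mid\rho^*(v)\ne\top\},\qquad \mathsf{Win}_1=\{v\mid\rho^*(v)=\top\}.
$$

The choice $L=|B|+|V^f|$ gives Theorem 5 of Sağlam et al. (2025).

## 4 Exploiting Lifting Times

This section carries out steps ①–③. The three lemmas hold for every $L\in\mathbb N$ and are proved in App. B. The first is the usual observation about monotone iteration.

**Lemma 1.** *Every lifting run is increasing and finite. It ends in a fixpoint $\rho^*$ of $\Gamma$ that lies below every PM.*

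**A Strategy for Player 0.** One rule serves at all of Player 0's vertices, fair or not.

**Lemma 2.** *Let $\rho$ be a PM. On successive visits to $v\in V_0$, let Player 0 cycle through the successors $w$ with $\rho(w)\le\rho(v)$. This strategy wins from every vertex whose rank is not $\top$.*

**A Strategy for Player 1.** Say that $v$ *blocks* the level $k\in[0,L]$ if

$$
b_{\rho^*}(v)\le k<\rho^*(v).
$$

A level that no vertex blocks is a *gap*. Given a gap $k$ and a lifting run, define the *lifting time*

$$
t(v)=\min\{i\mid\rho_i(v)>k\},
$$

with $t(v)=\infty$ if there is no such $i$.

**Lemma 3.** *Let $k$ be a gap. At each $v\in V_1$, let Player 1 move to a fixed successor of least lifting time. This strategy wins from every vertex $v$ with $\rho^*(v)>k$.*

**Finding a Gap.** The size of the range enters only now.

*Proof of Theorem 1.* Every fixpoint is a PM, so Lemma 1 gives the first assertion. Since $\rho^*=\Gamma\rho^*$, Eq. (2) shows that a vertex $v$ can block only the level $b_{\rho^*}(v)$. By (1), vertices outside $B\cup V^f$ block nothing. There are more than $|B\cup V^f|$ levels, so one of them is a gap.

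Lemma 3 now gives $\{\rho^*=\top\}\subseteq\mathsf{Win}_1$, and Lemma 2 gives $\{\rho^*\ne\top\}\subseteq\mathsf{Win}_0$. The winning regions are disjoint, so both inclusions are equalities. ∎

## 5 Consequences for Synthesis

This section recovers two companion results of Sağlam et al. (2025) and adds a rule for extracting strategies. The proofs are in App. C.

**A Smaller Range.** In the games that they build from data, all edges from fair vertices lead into the set $S$ of abstract states. Their reduced range follows from the same count as above.

**Corollary 1.** *If $S\subseteq V$ contains all successors of all vertices in $V^f$, then the conclusions of Theorem 1 also hold for every $L\ge|B|+|S|$.*

**Strategy Extraction.** In their application Player 1 is the controller, whose strategy they obtain by a further fixpoint computation. For a run from zero on a fixed game, it is enough to record the order in which vertices reach $\top$.

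**Corollary 2.** *Under the hypotheses of Theorem 1 or Corollary 1, fix any lifting run. Player 1 wins from all of $\mathsf{Win}_1$ by moving to the successor that reached $\top$ first.*

**Symbolic Initialization.** They initialize the ranks from a fixpoint formula, their Eq. (6). To state it with our naming of the players, write $\neg H=V\setminus H$ and put

$$
\begin{aligned}
\mathsf{Pre}(H)&=\{v\in V_0\mid E(v)\cap H\neq\emptyset\},\\
\mathsf{Cpre}(H)&=\mathsf{Pre}(H)\cup\{v\in V_1\mid E(v)\subseteq H\},\\
\mathsf{Lpre}(H)&=\{v\in V^f\mid E^f(v)\subseteq H\},\\
\phi(X,Y)&=(\neg B\cup\mathsf{Cpre}(Y))\cap\mathsf{Cpre}(X)\cap(\mathsf{Lpre}(X)\cup\mathsf{Pre}(Y)\cup\neg V^f).
\end{aligned}
$$

Let $Y^0=\emptyset$, and let $Y^{i+1}$ be the greatest fixpoint of the monotone map $X\mapsto\phi(X,Y^i)$. Let $\rho^\psi(v)$ be the least $i$ with $v\in Y^{i+1}$, or $\top$ if there is none.

**Corollary 3.** *Under the hypotheses of Theorem 1 or Corollary 1, $\rho^\psi=\rho^*$.*

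## 6 Conclusion

For a finite cofair coBüchi game without dead ends and $L\ge|B\cup V^f|$, one lifting run contains winning strategies for both players. Player 0 follows the final ranks, and Player 1 follows the order in which vertices passed a gap. This proves the progress-measure theorem of Sağlam et al. (2025) without a reduction. Their results on learning reachable sets and on updating the graph are separate and are not treated here.

## A Related Work

**Progress Measures.** The operator (1), its correctness, the reduced range for abstract games and the identity $\rho^\psi=\rho^*$ are due to Sağlam et al. (2025), whose gadgets adapt those of Hausmann et al. (2024). Lifting and the argument of Lemma 1 are standard (Jurdziński 2000).

Chatterjee and Henzinger (2011) justify lifting for Büchi games without fairness through fixpoint formulas. Hasuo, Shimizu and Cîrstea (2016) and Baldan et al. (2019) relate PMs to nested fixpoints in general. Corollary 3 is an instance of that correspondence. Sağlam et al. (2025) also describe a 2024 construction of PMs for fair Büchi games by Sağlam, Schmuck and Tsyrempilon, which we know only through their account.

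**Strategies Under Fairness.** Cycling through permitted edges is the idea behind the strategy templates of Sağlam and Schmuck (2023), and it also occurs in the gadget proof. Lemma 2 applies it directly to the ranks. The principle that fairness forces descent in a suitable order underlies the soundness proofs of Banerjee et al. (2023). Their order comes from the inner iteration of a nested fixpoint, while ours comes from the opponent's lifting run.

**Strategies From a Computation's History.** Bruse, Falk and Lange (2014) recover strategies from the history of a fixpoint iteration. The work closest to Lemma 3 is that of Gazda and Willemse (2015), who obtain the opponent's strategy in parity games by analyzing the first vertex lifted to $\top$ and adapting the lifting order. They also show that following the successor responsible for a lift to $\top$ can lose in a general parity game.

Cutting a graph at an unused level is familiar from the gap heuristic for push-relabel algorithms (see Cherkassky and Goldberg 1997). Our contribution is to combine such a cut with lifting times, which handles fairness and the range bound together for an arbitrary lifting order.

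## B Supplementary Material for Sec. 4

### Proof of Lemma 1

If $\rho_i\le\Gamma\rho_i$, then the definition of a lift and monotonicity give

$$
\rho_i\le\rho_{i+1}\le\Gamma\rho_i\le\Gamma\rho_{i+1}.
$$

As $\rho_0\le\Gamma\rho_0$, this holds at every step. There are finitely many rankings, so the run stops, necessarily at a fixpoint. If $\eta$ is a PM, then $\rho_0\le\eta$, and $\rho_i\le\eta$ implies $\rho_{i+1}\le\Gamma\rho_i\le\Gamma\eta\le\eta$. ∎

### Proof of Lemma 2

By (2), $b_\rho\le\Gamma\rho\le\rho$. Hence Player 0 always has a permitted move, and no move of Player 1 increases the rank. Along a resulting play $\xi$ that starts below $\top$, the rank is therefore eventually a constant $r\le L$.

Let $v\in\mathsf{Inf}(\xi)$. If $v\in V_1$, it has a successor of rank $r$. If $v\in V_0$, it has no successor of smaller rank, since the strategy would visit that successor infinitely often. In both cases $b_\rho(v)\ge r$, so

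$$
\Gamma\rho(v)\le r<b_\rho(v)+1.
$$

By (1), it follows that $v\notin B$ and that every fair successor of $v$ has rank at most $r$. The strategy thus traverses every fair edge from $v$ infinitely often. As $v$ was arbitrary, Player 0 wins $\xi$. ∎

### Proof of Lemma 3

Let $T=\{v\mid\rho^*(v)>k\}$. The run is increasing, so $T$ is the set of vertices with finite lifting time. Since $k$ is a gap, every $v\in T$ has $b_{\rho^*}(v)>k$. For $v\in V_0$, this puts all successors in $T$. For $v\in V_1$, it puts some successor in $T$, and hence the chosen one. A play $\xi$ that starts in $T$ and follows the strategy therefore stays in $T$.

Player 1 wins unfair plays, so suppose that $\xi$ is fair. Choose $v\in\mathsf{Inf}(\xi)$ of least lifting time. Then $1\le t(v)<\infty$. Let $\rho=\rho_{t(v)-1}$ be the ranking just before $v$ is lifted past $k$. By definition,

$$
\Gamma\rho(v)>k,\qquad\text{and}\qquad \rho(u)\le k\ \text{ whenever }t(u)\ge t(v).\tag{3}
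$$

In particular, $\rho\le k$ on $\mathsf{Inf}(\xi)$. Let $w$ be a vertex that directly follows $v$ infinitely often in $\xi$.

- If $v\in V_0$, then $b_\rho(v)\le\rho(w)\le k$.
- If $v\in V_1$, every successor $u$ has $t(u)\ge t(w)\ge t(v)$, so again $b_\rho(v)\le k$.

Moreover, every fair successor $u$ of $v$ lies in $\mathsf{Inf}(\xi)$, so $\rho(u)\le k$. The second and third cases of (1) would thus give $\Gamma\rho(v)\le k$, contrary to (3). Hence $v\in B$, and Player 1 wins $\xi$. ∎

## C Supplementary Material for Sec. 5

### Proof of Corollary 1

The proof of Theorem 1 uses the bound on $L$ only to find a gap. The vertices of $B$ block at most $|B|$ levels. A vertex $v\in V^f$ can block only $b_{\rho^*}(v)$, which is the rank of a vertex of $S$. At most $|B|+|S|$ levels are blocked in total, so a gap exists. ∎

### Proof of Corollary 2

Let $k$ be a gap. By Lemma 3, every vertex of rank above $k$ lies in $\mathsf{Win}_1$ and so has rank $\top$. If $\rho^*(v)=\top$, then $b_{\rho^*}(v)>k$. This value is the rank of a vertex, so it equals $\top$. Thus no vertex blocks $L$, and Lemma 3 applies to the gap $L$. ∎

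### Proof of Corollary 3

For $Y\subseteq X$, the condition $v\in\phi(X,Y)$ simplifies to

- $v\in\mathsf{Cpre}(Y)$, if $v\in B$;
- $v\in\mathsf{Cpre}(Y)\cup\mathsf{Lpre}(X)$, if $v\in V^f\setminus B$;
- $v\in\mathsf{Cpre}(X)$, otherwise.

Here we used that $\mathsf{Pre}$ and $\mathsf{Cpre}$ agree on $V^f$, and that $\mathsf{Cpre}(Y)\cup\mathsf{Lpre}(X)\subseteq\mathsf{Cpre}(X)$.

Write $[\rho\le i]=\{v\mid\rho(v)\le i\}$, which is empty for $i=-1$. Since $\mathsf{Cpre}([\rho\le i])=[b_\rho\le i]$, comparison with (1) gives, for every ranking $\rho$ and every $i\in[0,L]$,

$$
[\Gamma\rho\le i]=\phi\big([\rho\le i],[\rho\le i-1]\big).\tag{4}
$$

Put $Z_i=[\rho^*\le i]$, so that $Z_{-1}=Y^0$. If $Z_{i-1}\subseteq Y^i$, then (4) gives $Z_i\subseteq\phi(Z_i,Y^i)$, and hence $Z_i$ is contained in the greatest fixpoint $Y^{i+1}$. By induction, $Z_i\subseteq Y^{i+1}$ for all $i\in[0,L]$.

Conversely, the sets $Y^i$ increase because $\phi$ is monotone. So there is a ranking $\eta$ with $[\eta\le i]=Y^{i+1}$ for all $i\in[0,L]$. By (4), $\Gamma\eta=\eta$. Therefore $\rho^*\le\eta$, that is, $Y^{i+1}\subseteq Z_i$.

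We have shown that $Y^{i+1}=[\rho^*\le i]$ for all $i\in[0,L]$. In particular, $Y^{L+1}=\mathsf{Win}_0$. The same holds for every larger range bound, and the sets $Y^i$ do not depend on that bound. Hence no vertex is added after $Y^{L+1}$, and $\rho^\psi=\rho^*$. ∎
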